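# Sequential Estimation under Multiple Resources: Minimax Regret against the Best Source and the Best Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner draws $n$ samples adaptively from $k$ Gaussian sources in $\mathbb R^d$ and estimates their common mean. The covariance matrices are unknown and have Frobenius norm at most $\Gamma$. Masoumian, Kiyani and Yassaee bounded the excess mean squared error over the best single source, with leading term $\Gamma d\sqrt{k\log n}\,n^{-3/2}$. We show that the minimax value of this regret is of order $\Gamma(\sqrt k\,n^{-3/2}+k\sqrt d\,n^{-2})$ for all $n\ge k\ge2$ and all $d$.

When $d\ge2$, a mixture of sources can beat every single source by an arbitrarily large factor. Our main result is the minimax regret against the best mixture. For $k\ge3$ and $n$ above an explicit polynomial threshold, it is of order $\Gamma\sqrt k\,(d\min\{k,d\})^{1/4}n^{-3/2}$. All constants are absolute, and no bound on condition numbers is needed. Our estimators are exactly unbiased, while our lower bounds hold for all estimators.

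## 1 Introduction

Several sensors measure the same vector, and their accuracy can be learned only by using them. Masoumian, Kiyani and Yassaee [MKY21] modeled this as Sequential Estimation under Multiple Resources (SEMR). Their main theorem concerns Gaussian sources with $\|\Sigma_i\|_F\le\Gamma$. It states that a lower confidence bound (LCB) policy followed by the sample mean satisfies

$$
Reg(n)\le \frac{C\,\Gamma d\sqrt{k\log n}}{n^{3/2}}+\frac{5\sum_i\Delta_i}{n^2},\qquad \Delta_i=\operatorname{Tr}\Sigma_i-\min_j\operatorname{Tr}\Sigma_j. \tag{1}
$$

They also derive a lower bound of order $n^{-3/2}$ for unbiased estimators when $d=1$. They ask whether the logarithm is needed, how the regret depends on $d$, and what happens for other distributions.

There is a further question about the benchmark. Take $\Sigma_1=\operatorname{diag}(\epsilon,1)$ and $\Sigma_2=\operatorname{diag}(1,\epsilon)$. The sample mean has error $(1+\epsilon)/n$ under every policy. An even split with matrix weights has error at most $4\epsilon/n$. A learner with small regret against the best source can therefore be far from efficient. We study both benchmarks.

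### 1.1 Related Works

#### 1.1.1 Bandit

Apart from [MKY21], the closest work is that of Neufeld, György, Schuurmans and Szepesvári [NGSS14]. For scalar sources, they identify the excess error of the sample mean with a bandit regret. For bounded observations they obtain the rate $\sqrt k\,n^{-3/2}$ up to logarithms, and they note that MOSS [AB09] removes the logarithms. A heavy-tailed version of MOSS appears in [WS20].

Our first algorithm adapts these ideas to vector sources. We borrow the following devices:

- variance estimates from paired differences [NGSS14];
- a bonus that vanishes after a cutoff, and the outline of its analysis [AB09; LS20, Ch. 9];
- a one-sided form of median-of-means [BCL13];
- replanning only when a count doubles [JOA10].

#### 1.1.2 Estimation and Optimal Design

With known covariances, the best mixture is an A-optimal design for multiresponse experiments. Its optimality conditions are classical [Puk93]. Sagnol [Sag11] computes it by second-order cone programming, through a joint optimization over proportions and weights that goes back to Elfving. We use this formulation.

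Fontaine, Perrault, Valko and Perchet [FPVP21] study online A-optimal design with scalar observations, known covariates and one unknown variance per arm. One of their algorithms optimizes the design for lower confidence estimates of the variances, as our second algorithm does for matrices. Their constants depend on the variances and on the Gram matrix. In our setting each source has a whole unknown matrix, which also determines the directions it measures well.

### 1.2 Main Result

Let $Reg$ be the regret against the best source and $Reg^\star\ge Reg$ the regret against the best mixture. Let $\mathcal P_\Gamma$ be the Gaussian class of [MKY21]. The symbol $\asymp$ hides only absolute constants.

**Best source.** For all $n\ge k\ge2$ and $d\ge1$,

$$
\inf_{\text{learner}}\ \sup_{\mathcal P_\Gamma}Reg(n)\asymp\frac{\Gamma\sqrt k}{n^{3/2}}+\frac{\Gamma k\sqrt d}{n^2}. \tag{2}
$$

Thus the whole factor $d\sqrt{\log n}$ in (1) can be removed. The upper bound extends to sources with finite fourth moments.

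**Best mixture.** For all $k\ge3$, $d\ge1$ and $n\ge Ck\sqrt d\,(d+\log n)^2\log^2n$ with $n\ge k$,

$$
\inf_{\text{learner}}\ \sup_{\mathcal P_\Gamma}Reg^\star(n)\asymp\frac{\Gamma\sqrt k\,\big(d\min\{k,d\}\big)^{1/4}}{n^{3/2}}. \tag{3}
$$

The two rates are attained by different algorithms. We prove that this is unavoidable when $k\ge3$ is fixed and $d$ grows.

### 1.3 Organization of the Paper

Section 2 gives the background and defines the regrets. Section 3 presents the algorithms and their guarantees. Section 4 develops the decompositions used for the best mixture. Section 5 proves the lower bounds, and Section 6 lists what remains open. The Appendix completes the analysis of the second algorithm.

## 2 Backgrounds and Problem Definition

The letters $C,c$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 Bandit

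Let $T_i$ be the number of draws from source $i$. Suppose one policy is run on sources $(\nu_i)$ and on sources $(\nu_i')$. The laws $P,P'$ of the history satisfy [LS20, Lemma 15.1]

$$
\mathrm{KL}(P,P')=\sum_i\mathbb E_P[T_i]\,\mathrm{KL}(\nu_i,\nu_i'). \tag{4}
$$

Pinsker's inequality states that $|P(A)-P'(A)|\le\sqrt{\mathrm{KL}(P,P')/2}$ for every event $A$.

We also use the following fact. Take two Gaussians with equal means and diagonal precision matrices that differ in one entry, by a ratio in $[1-\epsilon,1]$ with $\epsilon\le1/2$. Their divergence in either direction is at most $\epsilon^2$. Indeed, it equals $(u-1-\log u)/2$, where $u$ is the ratio or its inverse.

### 2.2 Fisher Information

A sample from $\mathcal N(\theta,\Sigma_i)$ has Fisher information $\Sigma_i^{-1}$. For a probability vector $p$ on $[k]$, put

$$
M(p)=\sum_ip_i\Sigma_i^{-1},\qquad f(p)=\operatorname{Tr}M(p)^{-1},\qquad V=\min_pf(p).
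$$

Matrix inversion is operator convex, so $f$ is convex and $M(p)^{-1}\preceq\sum_ip_i\Sigma_i$. If all $\|\Sigma_i\|_F\le\Gamma$, it follows that

$$
\|M(p)^{-1}\|_F\le\Gamma,\qquad f(p)\le\sqrt d\,\Gamma. \tag{5}
$$

A *plan* $(p,K)$ consists of a probability vector $p$ and $d\times d$ matrices $K_i$ with $\sum_ip_iK_i=I$. Its *cost* is

$$
F(p,K)=\sum_ip_i\operatorname{Tr}(K_i\Sigma_iK_i^T).
$$

For fixed $p$, the Gauss–Markov theorem says that the smallest cost is $f(p)$, attained at $K_i=M(p)^{-1}\Sigma_i^{-1}$.

### 2.3 Problem Definition

There are $k\ge2$ independent sources. Source $i$ produces i.i.d. vectors in $\mathbb R^d$ with mean $\theta$ and covariance $\Sigma_i\succ0$. In each of $n$ rounds, the learner selects a source using the past and possibly its own randomness, and observes one sample. It then outputs $\hat\theta$. Define

$$
Reg(n)=\mathbb E\|\hat\theta-\theta\|^2-\frac{\min_i\operatorname{Tr}\Sigma_i}{n},\qquad
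Reg^\star(n)=\mathbb E\|\hat\theta-\theta\|^2-\frac Vn.
$$

The class $\mathcal P_\Gamma$ consists of all Gaussian environments with $\theta\in\mathbb R^d$ and $\max_i\|\Sigma_i\|_F\le\Gamma$. Lemma 5 shows that no learner has error below $V/n$ uniformly in $\theta$, even if it knows the covariances.

The quantity $Reg$ is the one analyzed in [MKY21, Section 3]. Their general definition uses the source whose Fisher information has the largest trace. That choice can only decrease the regret, so our upper bounds apply to it. The two choices coincide on the environments used for Theorem 3.

## 3 Algorithm

Both algorithms divide the samples of each source into consecutive blocks $j=0,1,\dots$, with lengths proportional to $m_j=2^jm_0$. Within a block, each disjoint pair $X,X'$ gives a vector $Y=(X-X')/\sqrt2$ with mean zero and covariance $\Sigma_i$. Given a cutoff $\tau>0$, the bonus for block $j$ is

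$$
b_j=\tau^{1/4}m_j^{-3/4}\,\mathbf 1\{m_j\le\tau\}.
$$

Let $\mathcal R_{ij}$ be the event that block $j$ of source $i$ is completed. We regard all sample streams as generated in advance. No sampling decision uses a block before it is complete, so **$\mathcal R_{ij}$ is independent of the contents of that block**.

### 3.1 Block-LCB

> **Algorithm 1.** Input: $n$ and $\sigma$. Set $m_0=1$ and $\tau=n/k$. Block $j$ has $4m_j$ samples.
>
> 1. For a completed block $j$ of source $i$, average $\|Y\|^2$ over its first $m_j$ pairs and over its last $m_j$ pairs. Let $L_{ij}$ be the smaller average minus $\sigma b_j$.
> 2. Draw block $0$ from every source. Then repeatedly draw the next block from the source whose latest index $L_{ij}$ is smallest.
> 3. Stop after $n$ samples, even inside a block, and output their mean.

### 3.2 Mixture-LCB

The second algorithm follows an optimistic plan on a continuous clock. It fixes the matrix weight of each sample before drawing that sample, which makes the estimator unbiased. Write $D=d+\log n$.

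> **Algorithm 2.** Input: $n$ and $\tau\in(0,n/k]$. Set $m_0=\lceil120^2D+16\tau^{1/3}\rceil$ and $N=n-k(2m_0+1)$. Block $j$ has $2m_j$ samples.
>
> 1. For a completed block $j$ of source $i$, let $\hat\Sigma_{ij}$ be the average of its $m_j$ matrices $YY^T$. Let $\tilde\Sigma_i=(1-b_j)\hat\Sigma_{ij}$, where $j$ is the latest completed block of that source.
> 2. Draw block $0$ from every source, and set all credits $x_i$ to zero.
> 3. Run a clock $t$ from $0$ to $N$. Let $p(t)$ be the least-norm minimizer of $\operatorname{Tr}\tilde M(p)^{-1}$, where $\tilde M(p)=\sum_ip_i\tilde\Sigma_i^{-1}$. Let $K_i(t)=\tilde M(p(t))^{-1}\tilde\Sigma_i^{-1}$. Increase $x_i$ at rate $p_i(t)$.
> 4. Whenever $x_i$ reaches a positive integer, draw one sample from source $i$. At time $N$, draw one more from each source whose credit is not an integer. Simultaneous draws are made in index order.
> 5. Give the $s$-th sample drawn from source $i$ in step 4, denoted $X_{is}$, the weight
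> $$W_{is}=\frac1N\int_0^Np_i(t)K_i(t)\,\mathbf 1\{s-1<x_i(t)\le s\}\,dt.$$
> Output $\hat\theta=\sum_{i,s}W_{is}X_{is}$.

The algorithm uses at most $2km_0+N+k=n$ samples. Any remaining rounds are ignored. Since $b_j\le1/8$ and $m_j\ge d$, each $\tilde\Sigma_i$ is almost surely positive definite. The plan changes only when a block is completed, so the integrals are finite sums and $O(k\log n)$ convex programs are solved.

### 3.3 Regret Analysis

**Theorem 1.** *Suppose $\operatorname{Var}(\|Y\|^2)\le\sigma^2$ for every source. The sources need not be Gaussian. Then Algorithm 1 is unbiased and*

$$
Reg(n)\le\frac{C\sigma\sqrt k}{n^{3/2}}+\frac{4\sum_i\Delta_i}{n^2}.
$$

*On $\mathcal P_\Gamma$ one can take $\sigma=\sqrt2\,\Gamma$.*

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for $n\ge C_0kD$. In every environment of $\mathcal P_\Gamma$, Algorithm 2 is unbiased and, with $S=\min\{V,\sqrt k\,\Gamma\}$,*

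$$
Reg^\star(n)\le C\left(\frac{S}{n\sqrt\tau}+\frac{kV\sqrt\tau}{n^2}+\frac{kVD\log n}{n^2}\right). \tag{6}
$$

*In particular, let $r=\min\{k,d\}$ and $\tau=(n/k)\sqrt{r/d}$. Then*

$$
Reg^\star(n)\le C\Gamma\left(\frac{\sqrt k\,(rd)^{1/4}}{n^{3/2}}+\frac{k\sqrt d\,D\log n}{n^2}\right). \tag{7}
$$

Algorithm 2 does not use $\Gamma$. With $\tau=n/k$, (6) therefore gives, for arbitrary positive definite covariances,

$$
\mathbb E\|\hat\theta-\theta\|^2\le\frac Vn\left(1+C\sqrt{\frac kn}+C\,\frac{kD\log n}{n}\right).
$$

Theorem 2 is proved in the Appendix. Both proofs use the next lemma.

**Lemma 1.** *We have $\sum_jm_jb_j\le C\sqrt\tau$. Suppose also that $s>0$ and that random variables $z_j$ satisfy $\mathbb P(z_j>x)\le60s^4/(m_j^2x^4)$ for all $x>0$. Then*

$$
\sum_j\mathbb E(z_j-sb_j)_+\le Cs/\sqrt\tau.
$$

*Proof.* The first sum is the geometric sum $\tau^{1/4}\sum_{m_j\le\tau}m_j^{1/4}$.

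For the second sum, integrate the tail bound. If $m_j\le\tau$, the $j$-th term is at most $20s/(m_j^2b_j^3)=20s\,m_j^{1/4}\tau^{-3/4}$. If $m_j>\tau$, it is at most $\int_0^\infty\min\{1,60s^4m_j^{-2}x^{-4}\}\,dx\le Cs/\sqrt{m_j}$. Each of the two geometric sums is at most $Cs/\sqrt\tau$. ∎

*Proof of Theorem 1.* Put $\mu_i=\operatorname{Tr}\Sigma_i$, and let source $1$ minimize it. The centered observations are martingale differences. Hence the sample mean is unbiased and, as in [NGSS14, MKY21],

$$
n^2Reg(n)=\mathbb E\sum_iT_i\Delta_i.
$$

Let $Z=\sup_j(L_{1j}-\mu_1)_+$. The two averages in a block are independent. By Chebyshev's inequality, both exceed $\mu_1+x$ with probability at most $\sigma^4/(m_j^2x^4)$. Lemma 1 gives $\mathbb EZ\le C\sigma/\sqrt\tau$.

If block $j+1$ of source $i$ is started, then $L_{ij}\le\mu_1+Z$, and so $\Delta_i\le Z+(\mu_i-L_{ij})_+$. That block has $8m_j$ samples. Therefore

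$$
\sum_iT_i\Delta_i\le4\sum_i\Delta_i+nZ+8\sum_{i,j}\mathbf 1_{\mathcal R_{ij}}\,m_j(\mu_i-L_{ij})_+.
$$

We have $\mathbb E(\mu_i-L_{ij})_+\le\sigma b_j+2\sigma/\sqrt{m_j}$, and $L_{ij}$ is independent of $\mathcal R_{ij}$. Also,

$$
\sum_{i,j}\mathbf 1_{\mathcal R_{ij}}\sqrt{m_j}\le C\sum_i\sqrt{T_i}\le C\sqrt{kn}.
$$

Taking expectations gives

$$
n^2Reg(n)\le4\sum_i\Delta_i+C\sigma\big(n/\sqrt\tau+k\sqrt\tau+\sqrt{kn}\big).
$$

This is the claim, since $\tau=n/k$. For Gaussian sources, $\operatorname{Var}(\|Y\|^2)=2\|\Sigma_i\|_F^2$. ∎

## 4 Regret Decomposition

A covariance matrix estimated from $m$ samples has relative error about $\sqrt{d/m}$. This section shows that, to first order, only one fixed linear functional of each error matters. It also bounds the size of these functionals.

Fix a minimizer $p^*$ of $f$, and put

$$
U=M(p^*)^{-1},\qquad H_i=U\Sigma_i^{-1/2},\qquad h_i=\|H_i\|_F^2,\qquad s_i=\|H_iH_i^T\|_F.
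$$

Then $h_i=-\partial_if(p^*)$ and $\sum_ip_i^*h_i=\operatorname{Tr}U=V$. The derivative of $f$ at $p^*$ towards each vertex of the simplex is nonnegative, so

$$
s_i\le h_i\le V. \tag{8}
$$

### 4.1 First Decomposition

**Lemma 2.** *For every plan, with $Q_i=K_i\Sigma_i^{1/2}$,*

$$
F(p,K)-V=\sum_ip_i(V-h_i)+\sum_ip_i\|Q_i-H_i\|_F^2.
$$

*Both sums are nonnegative.*

*Proof.* We have $\sum_ip_i\operatorname{Tr}(Q_iH_i^T)=\operatorname{Tr}(\sum_ip_iK_iU)=V$. Expanding the squares gives the identity, and (8) gives the sign. ∎

The first sum is a bandit regret with gaps $V-h_i$. The second measures how far the weights are from the optimal ones. The next consequence is responsible for the exponent $1/4$ in (3).

**Lemma 3.** *On $\mathcal P_\Gamma$, every probability vector $p$ satisfies*

$$
\sum_ip_is_i\le2S+2(f(p)-V).
$$

*Proof.* If $S=V$, use (8). Otherwise, let $Q_i=M(p)^{-1}\Sigma_i^{-1/2}$, which corresponds to a plan of cost $f(p)$. The Schatten 4-norm $\|AA^T\|_F^{1/2}$ is at most $\|A\|_F$. Its triangle inequality gives

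$$
s_i\le2\|Q_iQ_i^T\|_F+2\|Q_i-H_i\|_F^2.
$$

The matrices $p_iQ_iQ_i^T$ sum to $M(p)^{-1}$. They are positive semidefinite, so their pairwise inner products are nonnegative. By Cauchy–Schwarz and (5),

$$
\sum_ip_i\|Q_iQ_i^T\|_F\le\sqrt k\,\|M(p)^{-1}\|_F\le\sqrt k\,\Gamma.
$$

Finally, Lemma 2 gives $\sum_ip_i\|Q_i-H_i\|_F^2\le f(p)-V$. ∎

### 4.2 Second Decomposition

**Lemma 4.** *Let $\tilde\Sigma_i=\Sigma_i^{1/2}(I-B_i)\Sigma_i^{1/2}$, with $B_i$ symmetric and $\|B_i\|\le1/4$. Let $(p,K)$ minimize the cost $\tilde F$ computed with the matrices $\tilde\Sigma_i$. Put $\zeta_i=\operatorname{Tr}(H_iB_iH_i^T)$. Then*

$$
F(p,K)-V\le2\sum_i(p_i-p_i^*)\zeta_i+8V\sum_ip_i\|B_i\|^2.
$$

*Proof.* Comparison with the plan $(p^*,(U\Sigma_i^{-1})_i)$ gives $\tilde F(p,K)\le V-\sum_ip_i^*\zeta_i$.

Let $Q_i=K_i\Sigma_i^{1/2}$ and $a_i=\|Q_i-H_i\|_F$. Expanding around $H_i$ and using (8),

$$
\operatorname{Tr}(Q_iB_iQ_i^T)\le\zeta_i+2a_i\|B_i\|\sqrt V+\tfrac14a_i^2\le\zeta_i+4V\|B_i\|^2+\tfrac12a_i^2.
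$$

The $p$-average of the left side is $F(p,K)-\tilde F(p,K)$. By Lemma 2, $\sum_ip_ia_i^2\le F(p,K)-V$. Hence

$$
F(p,K)-V\le\sum_i(p_i-p_i^*)\zeta_i+4V\sum_ip_i\|B_i\|^2+\tfrac12\big(F(p,K)-V\big).
$$

Rearranging proves the lemma. ∎

## 5 Lower Bound

The next three theorems hold for every learner, biased or not. All suprema in their statements are over $\mathcal P_\Gamma$.

**Theorem 3.** *For $n\ge k\ge2$,*

$$
\sup Reg(n)\ge\max\left\{\frac{\Gamma\sqrt k}{100\,n^{3/2}},\ \frac{\Gamma(k-1)\sqrt d}{8n^2}\right\}.
$$

**Theorem 4.** *For $k\ge3$ and $n\ge k\sqrt d$,*

$$
\sup Reg^\star(n)\ge c\,\Gamma\sqrt k\,(d\min\{k,d\})^{1/4}\,n^{-3/2}.
$$

**Theorem 5.** *For $n\ge k\ge3$ and $d\ge2$,*

$$
\big(\sup Reg(n)\big)\big(\sup Reg^\star(n)\big)\ge c\,\Gamma^2\sqrt d\;n^{-3}.
$$

In this section, probabilities and expectations include a prior $\theta\sim\mathcal N(0,aI)$, except that $\mathbb E_\theta$ refers to a fixed $\theta$. Identity (4) holds for the joint law of $\theta$ and the history, by conditioning on $\theta$. Write $\hat p_i=T_i/n$.

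**Lemma 5.** *For fixed covariances with $\|\Sigma_i\|_F\le\Gamma$,*

$$
n\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\mathbb Ef(\hat p)-\frac{\sqrt d\,\Gamma^2}{an}.
$$

*Proof.* The policy's factors in the likelihood do not involve $\theta$. The posterior is therefore Gaussian with covariance $(I/a+nM(\hat p))^{-1}$, and the Bayes risk is at least the expected trace of this matrix. Since $M(\hat p)\succeq I/\Gamma$, the trace is at least $f(\hat p)/(n+\Gamma/a)$. Now use (5). ∎

Our bounds on $\mathbb Ef(\hat p)$ will not depend on $a$. The last term in Lemma 5 then disappears as $a\to\infty$.

**Lemma 6.** *Let $G$ be a set of $g\ge2$ sources, and put $T_G=\sum_{i\in G}T_i$. For $i\in G$, let $P_i$ arise from a reference law $P_0$ by changing only the covariance of source $i$, with one-sample divergence at most $\epsilon^2$. If $m>0$ and $m\epsilon^2\le g/8$, then*

$$
\frac1g\sum_{i\in G}P_i\big(T_G\le m,\ T_i>T_G/2\big)\le\frac34.
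$$

*Proof.* Modify the policy so that it switches permanently to a constant dummy source when it requests a draw that would make $T_G>m$. The displayed events are determined by the modified history, and they are disjoint. By (4), the divergences of the modified laws from the reference law sum to at most $m\epsilon^2$. Pinsker's and Jensen's inequalities bound the average by $1/g+\sqrt{m\epsilon^2/(2g)}\le3/4$. ∎

### 5.1 Lower Bound for $Reg(n)$

*Proof of Theorem 3.* Let $\epsilon=\sqrt{k/(8n)}$ and

$$
\Sigma_j=\operatorname{diag}\Big(\frac{\Gamma}{4w_j},\ \frac{\Gamma}{2\sqrt d}I_{d-1}\Big).
$$

In environment $i$, set $w_i=1$ and $w_j=1-\epsilon$ for $j\ne i$. In the reference environment, all $w_j=1-\epsilon$. These environments lie in $\mathcal P_\Gamma$. In environment $i$, source $i$ is best and

$$
f(p)-\operatorname{Tr}\Sigma_i\ge\Gamma\epsilon(1-p_i)/4.
$$

Lemma 6 with $G=[k]$ and $m=n$ gives an $i$ with $P_i(T_i\le n/2)\ge1/4$. The expected excess is then at least $\Gamma\epsilon/32$, and Lemma 5 gives the first bound.

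For the second bound, let every reference covariance be $\Gamma I/\sqrt d$. In environment $i$, halve the covariance of source $i$. Then

$$
f(p)-\operatorname{Tr}\Sigma_i\ge\Gamma\sqrt d\,(1-p_i)/4.
$$

Let $t_i$ be the number of rounds before the first draw from source $i$, with $t_i=n$ if there is none. Its law is the same in environment $i$ as in the reference environment. On every history, $\sum_it_i\ge0+1+\dots+(k-1)$. So in some environment $i$ we have $\mathbb E(n-T_i)\ge\mathbb Et_i\ge(k-1)/2$. Lemma 5 completes the proof. ∎

### 5.2 Lower Bound for $Reg^\star(n)$

The hard environments have a few coordinates of large variance, each served by several nearly identical specialist sources.

Let $d\ge2$ and $1\le q\le d/2$. Define

$$
\lambda=\frac{\Gamma}{4\sqrt q},\quad\mu=\frac{\Gamma}{4\sqrt{d-q}},\quad U_0=\operatorname{diag}(\lambda I_q,\mu I_{d-q}),\quad v=\operatorname{Tr}U_0,\quad\alpha=\frac\lambda v.
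$$

Then $\Gamma\sqrt d/4\le v\le\Gamma\sqrt d/2$. Let $\Pi$ be the projection onto the last $d-q$ coordinates. We use two kinds of sources:

- A *bulk source* has precision $\ \tfrac12U_0^{-1}+\dfrac{v}{2(d-q)\mu^2}\,\Pi$.
- A *specialist* for coordinate $l\le q$, of quality $w>0$, has precision $\ \tfrac12U_0^{-1}+\dfrac{vw}{2\lambda^2}\,e_le_l^T$.

All these covariances satisfy $\Sigma\preceq2U_0$, so $\|\Sigma\|_F\le\Gamma$. The quantity $\operatorname{Tr}(U_0\Sigma^{-1}U_0)$ equals $v$ for a bulk source and $v(1+w)/2$ for a specialist.

The matrix $M(p)$ is diagonal. Put $y_l=(U_0)_{ll}M(p)_{ll}$. The identity $1/y=2-y+(1-y)^2/y$ gives

$$
f(p)=v+\frac v2\sum_{j\text{ specialist}}p_j(1-w_j)+\sum_{l=1}^d(U_0)_{ll}\frac{(1-y_l)^2}{y_l}. \tag{9}
$$

*Proof of Theorem 4.* The case $d=1$ follows from Theorem 3. For $d\ge2$, take

$$
q=\min\{\lfloor(k-1)/2\rfloor,\lfloor d/2\rfloor\},\qquad g=\lfloor(k-1)/q\rfloor,\qquad\epsilon=\sqrt{\frac{g}{32\alpha n}}.
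$$

Then $g\ge2$, $qg\ge k/3$ and $q\ge\min\{k,d\}/4$. Since $1/\alpha\le2\sqrt{qd}$ and $n\ge k\sqrt d$, we also have $\epsilon\le1/2$.

For each $l\le q$, form a group $G_l$ of $g$ specialists for coordinate $l$. Choose $i_l\in G_l$ uniformly and independently across groups. Give source $i_l$ quality $1$, and give the others in its group quality $1-\epsilon$. At least one source remains, and all remaining sources are bulk sources. For $l\le q$,

$$
y_l=\frac12+\frac1{2\alpha}\sum_{j\in G_l}p_jw_j.
$$

Putting mass $\alpha$ on each $i_l$ and mass $(d-q)\mu/v$ on a bulk source makes all $d$ values $y_l$ equal to $1$. By (9), $V=v$, and

$$
f(p)-V\ge\sum_{l\le q}\Phi_l(p),\qquad\Phi_l(p)=\frac{v\epsilon}{2}\big(p(G_l)-p_{i_l}\big)+\lambda\frac{(1-y_l)^2}{y_l}.
$$

There are three ways for a group to be badly sampled:

- If $p(G_l)>4\alpha$, then $y_l\ge3/2$ and $\Phi_l\ge\lambda/6$.
- If $p(G_l)<\alpha/2$, then $y_l\le3/4$ and $\Phi_l\ge\lambda/12$.
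- If $p(G_l)\ge\alpha/2$ and $p_{i_l}\le p(G_l)/2$, then $\Phi_l\ge\lambda\epsilon/8$.

Thus $\Phi_l(\hat p)\ge\lambda\epsilon/8$ outside the event $\{T_{G_l}\le4\alpha n,\ T_{i_l}>T_{G_l}/2\}$. Condition on the choices in the other groups, and apply Lemma 6 with $m=4\alpha n$. This event has average probability at most $3/4$. Averaged over the environments,

$$
\mathbb Ef(\hat p)-V\ge\frac{q\lambda\epsilon}{32}=\frac1{32}\sqrt{\frac{(qg)(q\lambda)v}{32n}}\ge c\,\Gamma\sqrt{\frac kn}\,(qd)^{1/4}.
$$

Lemma 5 completes the proof. ∎

### 5.3 Lower Bound for the Product

*Proof of Theorem 5.* Let $\rho=n\sup Reg(n)$ and $\rho^\star=n\sup Reg^\star(n)\ge\rho$. We may assume $\rho<\infty$. Use the construction above with $q=1$, and put $\epsilon=v/(128n\rho)$. Theorem 3 gives $n\rho\ge v/2$, so $\epsilon\le1/64$.

Define two environments, with laws $P_-$ and $P_+$. Source $1$ is a specialist of quality $1-\epsilon$ in the first and $1+\epsilon$ in the second. Source $2$ is a bulk source, and all other sources have covariance $U_0$. These last sources also have $\operatorname{Tr}(U_0\Sigma^{-1}U_0)=v$, so (9) still holds.

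Under $P_-$, we have $f(p)\ge v+v\epsilon p_1/2$, and the best single source has trace $v$. For all large $a$, Lemma 5 therefore gives

$$
\mathbb E_-\hat p_1\le\frac{4\rho}{v\epsilon}.
$$

The one-sample divergence of source $1$ is at most $(2\epsilon)^2$. By (4), $\mathrm{KL}(P_-,P_+)\le16n\rho\epsilon/v=1/8$. Markov's and Pinsker's inequalities yield

$$
P_+(\hat p_1>\alpha/3)\le\frac{12\rho}{\lambda\epsilon}+\frac14.
$$

Under $P_+$, the design $(\alpha,1-\alpha,0,\dots,0)$ shows that

$$
V\le v-\lambda+\frac{\lambda}{1+\epsilon/2}\le v-\frac{\lambda\epsilon}{3}.
$$

Also $f(p)\ge v-v\epsilon p_1/2$. Hence $f(p)-V\ge\lambda\epsilon/6$ whenever $p_1\le\alpha/3$.

If $\rho\le\lambda\epsilon/48$, then $P_+(\hat p_1\le\alpha/3)\ge1/2$, and Lemma 5 gives $\rho^\star\ge\lambda\epsilon/12$. Otherwise $\rho^\star\ge\rho>\lambda\epsilon/48$. In both cases $\rho\rho^\star\ge c\lambda v/n\ge c\,\Gamma^2\sqrt d/n$. ∎

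### 5.4 Combining the Results

Since $\Delta_i\le\sqrt d\,\Gamma$, Theorems 1 and 3 prove (2). Under the condition on $n$ stated before (3), the second term of (7) is at most the first. Theorems 2 and 4 then prove (3).

By Theorem 5, a learner with $\sup Reg\le C\Gamma\sqrt k\,n^{-3/2}$ has $\sup Reg^\star\ge c\,\Gamma\sqrt{d/k}\,n^{-3/2}$. For fixed $k\ge3$, this exceeds the rate (3) by a factor of order $d^{1/4}$. So no learner is order-optimal for both regrets uniformly in $d$.

## 6 Discussion

### 6.1 The Logarithmic Factor

Neither minimax rate contains a logarithm. Logarithms remain in the lower-order term of (7), which we do not claim is sharp. The minimax value of $Reg^\star$ for horizons below the threshold for (3) is open.

### 6.2 Impacts of Dimension $d$

Against the best source, the dimension enters only at order $n^{-2}$. Against the best mixture, the coefficient of $\Gamma n^{-3/2}$ is of order $k^{3/4}d^{1/4}$ for $3\le k\le d$, and of order $\sqrt{kd}$ for $k\ge d$. For $k=2$, our bounds on the leading term of $Reg^\star$ differ by a factor $d^{1/4}$.

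### 6.3 Further Distribution Families

Theorem 1 needs only a known fourth-moment bound. For natural exponential families parametrized by the mean, the inverse Fisher information is the covariance, so the theorem also bounds the Fisher regret of [MKY21] there. The proof of Theorem 2 uses Gaussianity only through Lemma 7. We do not treat models in which efficiency requires a nonlinear estimator.

## Appendix A: Proof of Algorithm 2

We have $m_0\le C(D+\sqrt\tau)$ and $k\sqrt\tau\le\sqrt{kn}$. If $C_0$ is large enough, then

$$
n-N\le Ck(D+\sqrt\tau)\le n/2. \tag{10}
$$

Only blocks with $m_j\le n$ can be used, and we restrict all indices to these. Each source has at most $1+\log_2n\le m_0$ such blocks, so there are at most $n$ in total. Define

$$
E_{ij}=\Sigma_i^{-1/2}\hat\Sigma_{ij}\Sigma_i^{-1/2}-I,\qquad z_{ij}=\operatorname{Tr}(H_iE_{ij}H_i^T),\qquad\kappa=\frac{\max_{i,j}\lambda_{\max}(I+E_{ij})}{\min_{i,j}\lambda_{\min}(I+E_{ij})}.
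$$

**Lemma 7 (Concentration).**

1. *The event $\Omega=\{\|E_{ij}\|\le15\sqrt{D/m_j}\text{ for all }i,j\}$ satisfies $\mathbb P(\Omega^c)\le2n^{-10}$.*
2. *$(\mathbb E\kappa^2)^{1/2}\le Cn^4$.*
3. *$\mathbb Ez_{ij}^4\le60s_i^4/m_j^2$.*

*Proof.* Write $m=m_j$. Then $I+E_{ij}=A^TA/m$ for an $m\times d$ standard Gaussian matrix $A$.

For part 1, all singular values of $A$ lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [DS01, Theorem II.13]. Take $t^2=22\log n$, so that $\sqrt d+t\le5\sqrt D\le\sqrt m$. Then $\|E_{ij}\|\le15\sqrt{D/m}$ with probability at least $1-2n^{-11}$. A union bound finishes this part.

For part 2, use

$$
\kappa\le\Big(\sum_{i,j}\operatorname{Tr}(I+E_{ij})\Big)\Big(\sum_{i,j}\operatorname{Tr}\big[(I+E_{ij})^{-1}\big]\Big).
$$

Each factor is a sum of at most $nd\le n^2$ diagonal entries. These are distributed as $\chi^2_m/m$ and $m/\chi^2_{m-d+1}$, respectively. Since $m\ge120^2d$, both have $L^4$ norm at most $C$. Minkowski's and Hölder's inequalities give the claim.

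For part 3, diagonalize $H_i^TH_i$. This writes $z_{ij}$ as a weighted sum of independent centered $\chi_1^2$ variables, with total variance $2s_i^2/m$. Each summand has kurtosis $15$, so the sum has kurtosis at most $15$. ∎

*Proof of Theorem 2.* Write $F_t=F(p(t),K(t))$ and $\bar F=N^{-1}\int_0^NF_t\,dt$. Let $\delta=\mathbb E\bar F-V\ge0$.

**Step 1: the exceptional event.** The plan at time $t$ minimizes $\tilde F$, and $7/8\le1-b_j\le1$. Comparing it with the true optimal plan gives $F_t\le\frac87\kappa V$. By Lemma 7 and Cauchy–Schwarz, $\delta$ is finite and

$$
\mathbb E[\bar F\,\mathbf 1_{\Omega^c}]\le CV/n. \tag{11}
$$

**Step 2: from cost to error.** Since $\sum_ip_i(t)K_i(t)=I$, the weights sum to $I$. Hence

$$
\hat\theta-\theta=\sum_{i,s}W_{is}(X_{is}-\theta).
$$

The measure $p_i(t)\,dt$ gives mass at most $1$ to $\{t:s-1<x_i(t)\le s\}$. Applying Cauchy–Schwarz to each weight and summing,

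$$
\sum_{i,s}\|W_{is}\Sigma_i^{1/2}\|_F^2\le\bar F/N.
$$

Each weight is determined before its sample is drawn. Taken in sampling order, the terms $W_{is}(X_{is}-\theta)$ are therefore square-integrable martingale differences. It follows that $\hat\theta$ is unbiased and

$$
\mathbb E\|\hat\theta-\theta\|^2\le(V+\delta)/N. \tag{12}
$$

**Step 3: the cost on $\Omega$.** Suppose the latest completed block of source $i$ is $j$. In the notation of Lemma 4,

$$
B_i=b_jI-(1-b_j)E_{ij},\qquad\zeta_i=b_jh_i-(1-b_j)z_{ij}.
$$

On $\Omega$ we have $\|B_i\|\le\frac18+\frac18$ and $\|B_i\|^2\le b_j+450D/m_j$. By (8),

$$
-\zeta_i\le(z_{ij}-s_ib_j)_+,\qquad\zeta_i\le Vb_j+|z_{ij}|.
$$

While $j$ is its latest completed block, source $i$ gains at most $2m_{j+1}=4m_j$ credit. Integrating Lemma 4 over the clock gives, on $\Omega$,

$$
\bar F-V\le2\sum_ip_i^*\sum_j(z_{ij}-s_ib_j)_++\frac CN\sum_{i,j}\mathbf 1_{\mathcal R_{ij}}\big(m_j|z_{ij}|+Vm_jb_j+VD\big). \tag{13}
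$$

The right side is nonnegative, so we may bound its expectation without restricting to $\Omega$.

**Step 4: expectations.** By Lemmas 1 and 7, the first term of (13) has expectation at most $C\tau^{-1/2}\sum_ip_i^*s_i$. Lemma 3 at $p=p^*$ bounds this by $CS/\sqrt\tau$. By Lemma 1 and the count of blocks,

$$
\sum_{i,j}(Vm_jb_j+VD)\le CkV(\sqrt\tau+D\log n).
$$

It remains to handle the terms $m_j|z_{ij}|$. Let $x_i$ now denote the final credit. On $\mathcal R_{ij}$ we have $m_j\le x_i+m_0$. Also $\mathcal R_{ij}$ is independent of $z_{ij}$, and $\mathbb E|z_{ij}|\le Cs_i/\sqrt{m_j}$. Therefore

$$
\mathbb E\sum_{i,j}\mathbf 1_{\mathcal R_{ij}}m_j|z_{ij}|\le C\,\mathbb E\sum_{i,j}\mathbf 1_{\mathcal R_{ij}}s_i\sqrt{m_j}\le C\,\mathbb E\sum_is_i\sqrt{x_i}+CkV\sqrt{m_0}.
$$

The vector $\bar p=(x_i/N)_i$ is the time average of $p(t)$. Convexity of $f$ gives $f(\bar p)\le\bar F$. By Cauchy–Schwarz, (8) and Lemma 3,

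$$
\sum_is_i\sqrt{x_i}\le\Big(kVN\sum_i\bar p_is_i\Big)^{1/2}\le\big(2kVN(S+\bar F-V)\big)^{1/2}.
$$

Combining these bounds with Jensen's inequality, (10) and (11), we obtain

$$
\delta\le C\left(\frac S{\sqrt\tau}+\frac{kV(\sqrt\tau+D\log n)}{n}+\sqrt{\frac{kVS}{n}}+\sqrt{\frac{kV\delta}{n}}\right).
$$

**Step 5: conclusion.** By the arithmetic–geometric mean inequality,

$$
2\sqrt{\frac{kVS}{n}}\le\frac S{\sqrt\tau}+\frac{kV\sqrt\tau}{n},\qquad C\sqrt{\frac{kV\delta}{n}}\le\frac\delta2+\frac{C^2kV}{2n}.
$$

Since $\delta$ is finite, we can absorb $\delta/2$ into the left side and get

$$
\delta\le C\left(\frac S{\sqrt\tau}+\frac{kV(\sqrt\tau+D\log n)}{n}\right).
$$

By (12), $Reg^\star(n)\le\delta/N+V(n-N)/(nN)$. Together with (10), this proves (6). Finally, (5) gives $V\le\sqrt d\,\Gamma$ and $S\le\sqrt r\,\Gamma$. Substituting $\tau=(n/k)\sqrt{r/d}$ into (6) proves (7). ∎
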